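# Imitation through Equilibria in Linear-quadratic Dynamic Games: Topological Universality and PSPACE-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether learners in a discrete-time linear-quadratic game can reach an expert's feedback laws by changing their costs continuously while always playing a stabilizing Nash equilibrium. The answer depends on the Nash set of the plant, which consists of the profiles that are equilibria for some positive definite costs. With two or more players, this set is disconnected for every stabilizable plant with an invertible state matrix and independent inputs. Our main theorem is that every finite simplicial complex is a retract of a bounded union of components of a Nash set. This holds on an open set of plants with single-input players, whose number depends on the complex. Deciding whether the expert can be reached is PSPACE-hard when the number of players is part of the input. In contrast, an adjustable shared memory of the same dimension as the state connects any two equilibria with the same own-input weights.

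## 1. Introduction

An inverse dynamic game asks for costs under which observed feedback laws form a Nash equilibrium (NE). The subject goes back to Kalman's inverse optimal control problem [1]. For linear-quadratic (LQ) games, the costs that explain one profile are well understood. They are described in [2], with recent extensions to descriptor and stochastic systems in [3, 4], and [5] gives a frequency-domain condition for their existence.

One purpose of recovering costs is imitation, in which learners adjust their objectives until they behave like the experts [6]. Martirosyan and Cao [7] propose such an adjustment in discrete time. Their stability result concerns one updated player at a time, and they ask for methods that keep the whole profile stabilizing. A single player can simply use the optimal law for the current cost. We study the corresponding requirement for games: the learners must play a stabilizing equilibrium of their current game throughout.

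For finite games, the graph of the equilibrium correspondence over all payoffs is homeomorphic to a Euclidean space [8]. Any equilibrium can therefore be deformed into any other. The universality theorems of [9, 10] concern the equilibria of a *fixed* game, and the PSPACE-hardness in [11] concerns the outcomes of particular homotopy methods. In control, the stabilizing state feedbacks form a connected set [12], and the full-order stabilizing output feedbacks have at most two components [13]. Exponentially many components can occur when a sparsity pattern is imposed [14].

Here no pattern is imposed on the gains, and every cost matrix is free. We prove the following.

- With at least two players, the Nash set is disconnected for every stabilizable plant with an invertible state matrix and independent inputs (Theorem 1).
- With sufficiently many single-input players, an isolated bounded part of the Nash set can have any finite simplicial complex as a retract (Theorem 2).
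- For such plants, with the number of players unbounded, deciding whether two equilibria can be connected is PSPACE-hard (Theorem 3).
- A shared memory with $n$ states connects any two equilibria with the same own-input weights (Theorem 4).

Section 2 formulates the problems. Sections 3 and 4 treat imitation without and with memory. Section 5 gives an example, and Section 6 concludes.

## 2. Problem formulation

*Notations.* The vectors $e_j$ form the standard basis, $\mathrm i=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean or operator norm. A matrix is stable if its eigenvalues lie in the open unit disc. A space $X$ is a retract of $\Omega$ if there are continuous maps $X\to\Omega\to X$ whose composition is the identity.

### 2.1. LQ discrete-time dynamic games

Consider $N$ players with dynamics and costs

$$x(k+1)=Ax(k)+\sum_{i=1}^NB_iu_i(k),\qquad J_i=\sum_{k\ge0}\Big(x^\top Q_ix+\sum_{j=1}^Nu_j^\top R_{ij}u_j\Big),$$

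where $Q_i>0$, $R_{ii}>0$ and $R_{ij}\ge0$. The players use $u_i=-K_ix$. Write $B=[B_1\ \cdots\ B_N]$, stack the gains into $K$, and put $F=A-BK$.

A stabilizing profile is an NE if no player can lower its cost, from any initial state, by a unilateral change of gain that preserves stability. By standard LQ theory [15], this holds exactly when there are symmetric $P_i$ with

$$R_{ii}K_i=B_i^\top P_iF,\qquad P_i-F^\top P_iF=Q_i+\sum_jK_j^\top R_{ij}K_j. \tag{1}$$

The first equation gives

$$A=\Big(I+\sum_iB_iR_{ii}^{-1}B_i^\top P_i\Big)F. \tag{2}$$

### 2.2. The imitation problem

**Definition 1.** The *Nash set* $\mathcal E$ consists of the profiles that are NE for some costs. An *imitation path* is a continuous curve $(\mathbf Q(s),\mathbf R(s),K(s))$, $0\le s\le1$, along which $K(s)$ is an NE for the costs $(\mathbf Q(s),\mathbf R(s))$. A plant is *simple* if all inputs are scalar, $A$ is invertible and $B$ has full column rank.

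**Problem 1.** Given two games on the same plant and an NE of each, decide whether an imitation path joins them.

**Problem 2.** Construct such a path when the learners may share a linear memory.

As in [7, Proposition 1], the terms with $j\ne i$ in (1) can be absorbed into $Q_i$. Thus a stabilizing $K$ belongs to $\mathcal E$ exactly when there are symmetric $P_i$ and $R_{ii}>0$ with

$$R_{ii}K_i=B_i^\top P_iF,\qquad P_i-F^\top P_iF-K_i^\top R_{ii}K_i>0. \tag{3}$$

Define the sensitivity matrix $S(\zeta)=I-K(\zeta I-F)^{-1}B$. The next lemma is a discrete-time form of Kalman's criterion [1, 5]. Its duality argument follows [16].

**Lemma 1.** *For a simple plant, $K\in\mathcal E$ if and only if $F$ is stable and invertible and*

$$|S_{ii}(\zeta)|^2<S_{ii}(0)\qquad\text{for all } i \text{ and } |\zeta|=1. \tag{4}$$

*The set $\mathcal E$ is open. An imitation path exists exactly when the two profiles lie in the same component of $\mathcal E$.*

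*Proof.* By (2), $F$ is invertible on $\mathcal E$. Fix $i$, scale $R_{ii}$ to $1$, and put $b=B_i$. The equation in (3) reads $Pb=(K_iF^{-1})^\top$. It has symmetric solutions, and each satisfies $1+b^\top Pb=S_{ii}(0)$.

For such a solution let $Q=P-F^\top PF-K_i^\top K_i$. If $|\zeta|=1$ and $x=(\zeta I-F)^{-1}b$, expanding $x^*Px=(Fx+b)^*P(Fx+b)$ gives

$$x^*Qx=S_{ii}(0)-|S_{ii}(\zeta)|^2.$$

This proves necessity.

Now assume (4), and let $C$ have kernel $\mathbb Rb$. We may add $C^\top DC$ to $P$ for any symmetric $D$. If no choice makes $Q$ positive definite, separation gives a nonzero $X\ge0$ with

$$\operatorname{tr}(QX)\le0,\qquad CXC^\top=CFXF^\top C^\top.$$

Hence $CFX^{1/2}=CX^{1/2}U$ for an orthogonal $U$. Diagonalizing $U$ gives $X=\sum_lx_lx_l^*$, where $C(\zeta_lI-F)x_l=0$ and $|\zeta_l|=1$. Each $x_l$ is a multiple of $(\zeta_lI-F)^{-1}b$, so $\operatorname{tr}(QX)>0$, a contradiction.

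The criterion is an open condition. The equation for $P_i$ has local continuous solutions, and the inequality in (3) is strict and affine in $P_i$. A partition of unity therefore gives costs that depend continuously on $K\in\mathcal E$. By (1), the costs explaining a fixed $K$ form a convex set. Thus any path in $\mathcal E$ yields an imitation path with prescribed end costs. ∎

## 3. Problem 1: Imitation without memory

We first give an elementary obstruction and then the main construction.

### 3.1. A sign obstruction

**Theorem 1.** *Let $N\ge2$, let $(A,B)$ be stabilizable, let $A$ be invertible and let $B$ have full column rank. Then $\det F$ never vanishes on $\mathcal E$ and takes both signs there. Hence, from every equilibrium, some other equilibrium cannot be reached by an imitation path.*

*Proof.* Nonvanishing follows from (2). Take a stable closed-loop matrix $F_s$ and $P>0$ with $F_s^\top PF_s<P$. Put $B^\dagger=(B^\top PB)^{-1}B^\top P$ and $T=I-BB^\dagger$. Since $T$ is a $P$-orthogonal projection and $TA=TF_s$, we have $(TA)^\top P(TA)<P$.

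For symmetric $G_i\ge B^\top PB$, set $P_i=T^\top PT+B^{\dagger\top}G_iB^\dagger$. Then

$$(TA)^\top P_i(TA)=(TA)^\top P(TA)<P\le P_i.$$

Let $H$ have the $i$th block row of $G_i$ as its $i$th block row, and suppose it is invertible. With $R_{ii}=\epsilon I$, the gain $K=(\epsilon I+H)^{-1}HB^\dagger A$ solves the equations in (3). As $\epsilon\to0$, $K$ stays bounded and $F\to TA$. Hence $K\in\mathcal E$ for small $\epsilon$. By (2), $\det A/\det F=\det(I+H/\epsilon)$, which then has the sign of $\det H$.

Taking every $G_i=\mu I$ with $\mu$ large gives $\det H>0$. Now select one input of player 1 and one of player 2. Replace the corresponding principal blocks of $G_1$ and $G_2$ by

$$\mu\begin{pmatrix}1&2\\2&5\end{pmatrix}\quad\text{and}\quad\mu\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$

This gives $\det H<0$. ∎

### 3.2. Encoding quadratic equations

Let $Z\subset\mathbb R^d$ be the nonempty zero set of real polynomials $q_1,\dots,q_r$ of degree at most two, with $q_1(t)=\|t\|^2-\varrho$. Let $\Gamma\ge2$ bound $d$, $r$ and the absolute values of the coefficients.

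In the rest of Section 3, constants in $O(\cdot)$ and $\asymp$ are bounded by a fixed power of $\Gamma$. Unless stated otherwise, thresholds expressed by "small" or "large" are also fixed powers of $\Gamma$.

We group the players into *cells* of four, each consisting of two pairs. Put

$$E=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Phi_c=\operatorname{diag}(E/2,\,E/3),\qquad \Phi^\circ=\operatorname{diag}(\Phi_c,\dots,\Phi_c).$$

For a player $p$, let $\bar p$ be the other member of its pair. Let $p^*$ be the player at the same position in the other pair of its cell. Let $\phi_p\in\{1/2,1/3\}$ be the coefficient of its pair, and put $h_p=1/\phi_p$. The first player of a cell is its *leader*.

For a real matrix $\Phi$ and $z=\pm1$, write $W_z=(zI-\Phi)^{-1}$. A *test* is a triple $(z,p,c)$, where $c$ is a real row with $c_{p^*}=0$. Its *value* is $cW_ze_p$.

**Lemma 2.** *There exist the following data:*

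- *a number $N$ of players and a list of tests, both of size polynomial in $\Gamma$;*
- *a ball $\mathcal U=\{\|\Phi-\Phi^\circ\|\le\rho\}$ with $\rho\le1/100$ and $1/\rho=O(1)$;*
- *a continuous map $\pi:\mathcal U\to\mathbb R^d$;*
- *a continuous family $\Phi(t)$, $t\in\mathbb R^d$, of block lower triangular matrices with diagonal blocks $\Phi_c$.*

*With $\varepsilon(\Phi)$ denoting the largest absolute test value, they have these properties.*

*(a) If $t\in Z$, then $\|\Phi(t)-\Phi^\circ\|\le\rho/4$, $\varepsilon(\Phi(t))=0$ and $\pi(\Phi(t))=t$.*

*(b) If $\Phi\in\mathcal U$, $\varepsilon=\varepsilon(\Phi)$ is small and $t=\pi(\Phi)$, then $\Phi=\Phi(t)+O(\varepsilon)$, every $q_j(t)$ is $O(\varepsilon)$, and $\|\Phi-\Phi^\circ\|\le\rho/2$.*

*(c) Every test satisfies $\|c\|=O(1)$, $|c_p|\ge1/4$, and $|cW_ze_j|\ge1/4$ for all $j\ne p$ and $\Phi\in\mathcal U$.*

*(d) The list is partitioned into twins of the form $(z,p,c)$, $(z,p^*,c')$.*

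*Proof.* *Step 1: equations on single columns.* Use indices $\mathsf s_l$, $\mathsf m_l$, $\mathsf r_j$, $\mathsf r_{jl}$, in that order, with $0\le l\le d$ and $1\le j\le d$. With $t_0=1$, define $Y=Y(t)$ by

$$Ye_{\mathsf s_0}=\sum_lt_le_{\mathsf m_l},\qquad Ye_{\mathsf s_j}=e_{\mathsf m_j}-e_{\mathsf m_0},\qquad Ye_{\mathsf m_l}=\sum_jt_j(e_{\mathsf r_j}+e_{\mathsf r_{jl}}).$$

The other columns are zero. For a small $\sigma>0$, put $U(t)=I+\sigma Y$. Then $U(t)^{-1}=I-\sigma Y+\sigma^2Y^2$.

We claim that $U(Z)$ is defined, among unit lower triangular matrices $U$, by affine equations that each involve one column of $U$ or one column of $U^{-1}$.

First require each column of $U$ to have the displayed form, with its own copy $t^{(l)}$ of $t$ in column $\mathsf m_l$. Next impose

$$(Y^2)_{\mathsf r_j\mathsf s_l}=0\quad(l\ge1),\qquad (Y^2)_{\mathsf r_{j0}\mathsf s_0}=Y_{\mathsf m_j\mathsf s_0}.$$

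These equations say that $t^{(l)}=t^{(0)}=t$. Column $\mathsf s_0$ of $U^{-1}$ now contains all the monomials $t_j$ and $t_jt_l$, up to constant factors. Each equation $q_j=0$ is therefore affine in that column, which proves the claim.

The same substitutions show that, for $\|U\|=O(1)$, residuals of size $O(\varepsilon)$ give $U=U(t)+O(\varepsilon)$ and $q_j(t)=O(\varepsilon)$.

*Step 2: the family.* Take one cell for each index. Let $\hat U$ act as $U$ on the leaders' coordinates and as the identity on the others. Put $C=(I+\Phi)(I-\Phi)^{-1}$, so that $W_z=z(I+C^z)/2$. Let $C^\circ$ correspond to $\Phi^\circ$, and define $\Phi(t)$ by $C=C^\circ\hat U(t)$.

The first pair block of $(C^\circ)^{\pm1}$ is $(5I\pm4E)/3$. Hence, whenever $C=C^\circ\hat U$, distinct leaders $a,b$ satisfy

$$(W_z)_{ab}=\tfrac{5z}{6}(U^z)_{ab},\qquad (W_z)_{bb}=\tfrac{4z}{3}. \tag{5}$$

Define $\pi(\Phi)_j=\frac{6}{5\sigma}(W_1)_{\mathsf m_j\mathsf s_0}$. Choose $\rho=c_0/N$ with $c_0$ a small absolute constant. Then choose $\sigma$ so that $\|\Phi(t)-\Phi^\circ\|\le\rho/4$ whenever $\|t\|^2\le\varrho+1$.

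*Step 3: basic tests.* We use three groups.

1. For each $p$ and $z$, take $(W_z)_{\bar pp}-z\phi_p(W_z)_{pp}$ and $(W_z)_{\bar p^*p}$.
2. Require the part of column $p$ of $W_1$ in every other cell to vanish. The exception is when $p$ is a leader and the other cell comes later. In that case require this part to be a multiple of $(5,4,0,0)^\top$.
3. Take the equations of Step 1, rewritten by (5). Use $(W_z)_{bb}$ to homogenize the constant terms.

All these are tests, and they vanish at $\Phi(t)$ for $t\in Z$. Conversely, suppose their values are $O(\varepsilon)$. Group 2 makes $W_1$, and hence $\Phi$, block lower triangular up to $O(\varepsilon)$. Group 1 then gives sixteen equations for each $4\times4$ diagonal block, again up to $O(\varepsilon)$.

The derivative of these equations at $\Phi_c$ is invertible. Indeed, let $D$ be in its kernel. The first type of equation gives

$$D_{\bar pp}+z\phi_pD_{\bar p\bar p}=0\qquad(z=\pm1),$$

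so both diagonal pair blocks of $D$ vanish. For an off-diagonal pair block $\Delta$, the second type says that $(zI+\phi'E)\Delta(zI+\phi E)$ is diagonal, where $\{\phi,\phi'\}=\{1/2,1/3\}$. Using both values of $z$ gives

$$\Delta_{12}+\phi\phi'\Delta_{21}=\Delta_{21}+\phi\phi'\Delta_{12}=0,\qquad \phi\Delta_{11}+\phi'\Delta_{22}=\phi'\Delta_{11}+\phi\Delta_{22}=0.$$

Thus $\Delta=0$.

By the inverse function theorem in this fixed dimension, each diagonal block of $\Phi$ equals $\Phi_c+O(\varepsilon)$. Group 2 now gives $C=C^\circ\hat U+O(\varepsilon)$ with $U$ unit lower triangular. Group 3 and Step 1 give the first two statements of (b). Since $q_1(t)=O(\varepsilon)$, the choice of $\sigma$ gives the third.

*Step 4: properties (c) and (d).* For each $(z,p)$, define a row $w$ as follows. In the cell of $p$, put

$$w_p=0,\qquad w_{\bar p}=w_{\bar p^*}=1,\qquad w_{p^*}=z\phi_{p^*}.$$

In every other cell put $(1,-2,1,1)$. Let $c^0=w(zI-\Phi^\circ)$. Then $c^0_{p^*}=0$, $c^0_p=-\phi_p$, and $c^0W_z=w$ at $\Phi^\circ$.

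The test $(z,p,c^0)$ vanishes at every $\Phi(t)$. The cell of $p$ contributes $w_p=0$. In any other cell, $(zI-\Phi^\circ)W_ze_p$ is a multiple of $(1,1/2,0,0)^\top$, which $w$ annihilates.

Replace each basic test $c$ by the two tests $c^0$ and $c^0+c/(100\|c\|_1)$. This preserves (a) and (b). It gives (c), because $|w_j|\ge1/3$ for $j\ne p$ and $c_0$ is small. Finally, give each test a twin by adding a fresh copy of the test $c^0$ belonging to $(z,p^*)$. ∎

### 3.3. Construction of the plant

We now make Nash optimality enforce the tests. Each test receives an undamped mode that only player $p$ can damp effectively. That player's inequality (4) is almost tight at the frequency of the mode. Damping a mode moves its twin toward violating (4), so the two modes confine each other.

Let $L$ be a large integer and put

$$A_0=\operatorname{diag}(A_c,\dots,A_c),\qquad A_c=\begin{pmatrix}2E&LI\\LI&3E\end{pmatrix}.$$

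If $\Pi$ is the permutation matrix of $p\mapsto p^*$, then $(zI-A_0)^{-1}=-\Pi/L+O(L^{-2})$. Primes will denote the data of a test's twin.

**Algorithm 1 (construction of the plant).**

1. Put $\psi(s)=(1+\mathrm is)/(1-\mathrm is)$. Assign the numbers $z\psi(lL^{-4})$ and $z\psi(lL^{-4}+L^{-5})$ to the $l$th pair of twins, $l\ge1$. Denote a test's number by $\alpha$.
2. Assign a sign $\omega\in\{\pm1\}$ to each test so that, for both orderings of each pair,
$$\omega'c_p\,(c'W_ze_p)\operatorname{Im}(\alpha/\alpha')<0. \tag{6}$$
By Lemma 2(c), this choice does not depend on $\Phi\in\mathcal U$.
3. For each test define
$$\beta=\Big(c+\mathrm iL^{-2}(1-L^{-1})z(1-\phi_p^2)h_pe_p^\top+\chi e_{p^*}^\top\Big)(zI-A_0)^{-1},$$
where $\chi\in\mathbb C$ is determined by $\beta_p=\omega L^{-2}$.
4. Output the plant
$$x(k+1)=A_0x(k)+u(k),\qquad \xi_m(k+1)=\alpha_m\xi_m(k)+\beta_mu(k).$$
It has one complex state $\xi_m$, that is, two real states, for each test.

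This plant is simple. Since $c_{p^*}=0$, we have

$$\chi=O(L^{-1}),\qquad \beta=O(L^{-1}),\qquad \beta_{p^*}=-c_p/L+O(L^{-2}). \tag{7}$$

Every profile can be written uniquely as

$$u=-(A_0-\Phi)x-\sum_m(g_m\xi_m+\bar g_m\bar\xi_m),\qquad g_m\in\mathbb C^N.$$

Collect the modes and their conjugates in a diagonal matrix $\boldsymbol\alpha$, a matrix $\boldsymbol\beta$ of rows, and a matrix $\mathbf g$ of columns. Put

$$S_0(\zeta)=(\zeta I-A_0)(\zeta I-\Phi)^{-1},\qquad M(\zeta)=\zeta I-\boldsymbol\alpha+\boldsymbol\beta S_0(\zeta)\mathbf g.$$

Schur complements give

$$\det(\zeta I-F)=\det(\zeta I-\Phi)\det M(\zeta),\qquad S=S_0-S_0\mathbf gM^{-1}\boldsymbol\beta S_0. \tag{8}$$

For $\Phi=\Phi(t)$, block triangularity gives

$$(S_0)_{jj}(\zeta)=\frac{\zeta^2-1}{\zeta^2-\phi_j^2}. \tag{9}$$

This function vanishes at $\pm1$ and equals $h_j^2$ at $0$. On the unit circle its modulus is at most $2/(1+\phi_j^2)<h_j$.

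### 3.4. Confinement and Nash optimality

Define the compact set of profiles

$$\mathcal V=\{\Phi\in\mathcal U,\ \ \varepsilon(\Phi)\le L^{-2},\ \ \|g_m\|\le L^{-15/2}\text{ for all }m\}.$$

**Lemma 3.** *For large $L$, every profile in $\mathcal E\cap\mathcal V$ satisfies*

$$\|\Phi-\Phi^\circ\|\le\rho/2,\qquad \varepsilon(\Phi)=O(L^{-5/2}),\qquad \|g_m\|=O(L^{-8}).$$

*Proof.* Lemma 2(b) gives the first bound and $\Phi=\Phi(t)+O(L^{-2})$. By (8) and (9),

$$(S_0)_{jj}(\pm1)=O(L^{-1}),\qquad S_{jj}(0)=h_j^2+O(L^{-1}).$$

Stability, (4) and the maximum principle then give

$$|S_{jj}(\zeta)|\le h_j+O(L^{-1})\qquad(|\zeta|\ge1). \tag{10}$$

*Step 1: isolating one mode.* Fix a test, with data $z,p,c,\alpha,\beta,g$ and value $y$. Let $G$ be given by the formula for $S$ in (8) with this mode deleted and its conjugate retained.

On the disc $|\zeta-\alpha|\le L^{-5}$, the twin's number $\alpha'$ is at distance at least $L^{-5}/2$ from $\zeta$. All other modes are at distance at least $L^{-4}$. Moreover,

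$$\boldsymbol\beta S_0\mathbf g=O(L^{-15/2}),\qquad S_0(\zeta)=S_0(z)+O(L^{-3}).$$

A Neumann series shows that $G$ is analytic on this disc and that

$$G(\zeta)=S_0(z)-\frac{S_0(z)g'\beta'S_0(z)}{\zeta-\alpha'}+O(L^{-2})=S_0(z)+O(L^{-3/2}). \tag{11}$$

Restoring the mode gives

$$S(\zeta)=G(\zeta)-\frac{G(\zeta)g\,\beta G(\zeta)}{\zeta-\alpha+\beta G(\zeta)g}. \tag{12}$$

By (8), the zeros of this denominator in the disc are eigenvalues of $F$. Since $|\alpha|\ge1$, the number $\lambda=\beta G(\alpha)g$ is nonzero.

Put $v=G(\alpha)g/\lambda$ and $\tilde\beta=\beta G(\alpha)$. Then $\beta v=1$, and (12) gives

$$v_j\tilde\beta_j=G_{jj}(\alpha)-S_{jj}(\alpha).$$

For $j\ne p$, we have $\tilde\beta_j=cW_ze_j+O(L^{-1})$, which is bounded away from zero. Thus (10), (7) and $\beta v=1$ imply

$$v_j=O(1)\quad(j\ne p),\qquad v_p=\omega L^2\big(1+O(L^{-1})\big). \tag{13}$$

Using (10) for $j=p$, we obtain

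$$L^2|\tilde\beta_p|\le h_p+O(L^{-1}). \tag{14}$$

Both $G(\alpha)/L=-\Pi W_z+O(L^{-1})$ and its inverse are $O(1)$. Therefore $\|\lambda v\|\asymp L\|g\|$, and

$$|\lambda|\asymp\|g\|/L=O(L^{-17/2}). \tag{15}$$

*Step 2: the effect of the twin.* Since $\Phi=\Phi(t)+O(L^{-2})$,

$$(W_z)_{p^*p}=O(L^{-2}),\qquad (W_z)_{pp}=\frac{z}{1-\phi_p^2}+O(L^{-2}).$$

The definition of $\beta$ therefore gives

$$L^2\beta S_0(z)e_p=L^2y+\mathrm ih_p+O(L^{-1}).$$

Apply Step 1 to the twin, whose player is $p^*$. Together with (7), it gives

$$\beta S_0(z)g'=-\omega'c_pL\lambda'\big(1+O(L^{-1})\big).$$

We also have

$$\beta'S_0(z)e_p=c'W_ze_p+O(L^{-1}),\qquad \alpha-\alpha'=\mathrm i\alpha'\operatorname{Im}(\alpha/\alpha')\big(1+O(L^{-1})\big),$$

and $|\operatorname{Im}(\alpha/\alpha')|\asymp L^{-5}$. Substituting into (11) yields

$$L^2\tilde\beta_p=L^2y+\mathrm ih_p+\mathrm i\gamma\,\lambda'/\alpha'+O(L^{-1}), \tag{16}$$

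where

$$\gamma=-\frac{\omega'c_p(c'W_ze_p)L^3}{\operatorname{Im}(\alpha/\alpha')}.$$

By (6) and Lemma 2(c), $\gamma>0$ and $\gamma\asymp L^8$. By (15), $\gamma|\lambda'|=O(L^{-1/2})$. Since $y$ is real, (14) and (16) imply

$$L^2|\tilde\beta_p|=h_p+O(L^{-1/2}).$$

*Step 3: the direction of the pole shift.* We claim that

$$\operatorname{Re}(\lambda/\alpha)>|\lambda|/3. \tag{17}$$

Otherwise the point $\zeta=\alpha-\lambda+\alpha|\lambda|/3$ satisfies $|\zeta|\ge1$. Cauchy's estimate, (11) and (15) give $G(\zeta)-G(\alpha)=O(L^{-5})$. Hence

$$G(\zeta)g=\lambda v+O(L^{-4}|\lambda|),\qquad \beta G(\zeta)=\tilde\beta+O(L^{-6}).$$

Equation (12) now gives

$$|S_{pp}(\zeta)|=3|v_p\tilde\beta_p|+O(L^{-1})=3h_p+O(L^{-1/2}).$$

This contradicts (10).

*Step 4: conclusion.* The imaginary part of (16), together with (14), gives $\gamma\operatorname{Re}(\lambda'/\alpha')\le O(L^{-1})$. Applying (17) to the twin gives $\lambda'=O(L^{-9})$, so $\|g'\|=O(L^{-8})$ by (15).

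Now (14) and (16) give $|L^2y+\mathrm ih_p|\le h_p+O(L^{-1})$. Hence $y=O(L^{-5/2})$. The test was arbitrary, so the lemma follows. ∎

**Lemma 4.** *Let $L$ be large and let $\tau=L^{-C_0}$, where $C_0$ is a sufficiently large absolute integer. For $t\in Z$, define a profile $\iota(t)$ by*

$$\Phi=\Phi(t),\qquad g=\frac{\tau\alpha}{\beta_p}S_0(\alpha)^{-1}e_p\quad\text{for each test}.$$

*Then $\iota$ is a continuous map from $Z$ into $\mathcal E\cap\mathcal V$.*

*Proof.* Write $O_L(\cdot)$ when the constant may be a fixed power of $L$. Continuity and membership in $\mathcal V$ are immediate.

Let $\Delta(\zeta)=\zeta I-(1-\tau)\boldsymbol\alpha$. For $|\zeta|\ge1$,

$$|\Delta_{mm}|\ge\max\{\tau,\ |\zeta-\alpha_m|/2\},$$

and at most one diagonal entry of $\Delta$ has modulus below $L^{-5}/4$.

Since $\beta S_0(\alpha)g=\tau\alpha$, the diagonal entries of $M-\Delta$ are $O_L(\tau|\zeta-\alpha_m|)$. Its other entries are $O_L(\tau)$. With any choice of square roots, it follows that

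$$\Delta^{-1/2}(M-\Delta)\Delta^{-1/2}=O_L(\sqrt\tau).$$

Thus $M$ is invertible for $|\zeta|\ge1$, and $F$ is stable by (8). Also $M(0)=-\boldsymbol\alpha+O_L(\tau)$. Hence $F$ is invertible and $S_{jj}(0)=h_j^2+O_L(\tau)$.

The same estimate gives $\tau M^{-1}=\tau\Delta^{-1}+O_L(\sqrt\tau)$. On the unit circle we obtain

$$S(\zeta)=S_0(\zeta)-\sum\frac{\tau\alpha}{\zeta-(1-\tau)\alpha}\,\frac{e_p\,\beta S_0(\alpha)}{\beta_p}+O_L(\sqrt\tau),$$

where the sum runs over all modes and their conjugates.

If $\zeta$ is farther than $\sqrt\tau$ from every mode, the sum is $O_L(\sqrt\tau)$. Then (4) follows from (9).

Otherwise, all but one term of the sum are $O_L(\sqrt\tau)$. The remaining term affects only row $p$, and its scalar factor has modulus at most one. Here $(S_0)_{jj}(\zeta)=O(L^{-4})$ for every $j$. Since the test vanishes at $\Phi(t)$,

$$|\beta S_0(\alpha)e_p|/|\beta_p|=(1-L^{-1})h_p+O(L^{-2}).$$

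Consequently

$$|S_{pp}(\zeta)|\le(1-L^{-1})h_p+O(L^{-2})+O_L(\sqrt\tau).$$

So (4) holds in this case too, and Lemma 1 applies. ∎

Put $\Omega=\mathcal E\cap\mathcal V$. For large $L$, Lemma 3 places $\Omega$ in a compact subset of the interior of $\mathcal V$. Thus $\Omega$ is a bounded union of components of $\mathcal E$, at positive distance from the rest of $\mathcal E$. Extending $\pi$ to profiles through their matrix $\Phi$, we have

$$\pi\circ\iota=\mathrm{id}_Z,\qquad q_j\circ\pi=O(L^{-2})\quad\text{on }\Omega. \tag{18}$$

### 3.5. Universality and complexity

**Theorem 2.** *Let $X$ be a nonempty finite simplicial complex. There are dimensions $n,N$ and a nonempty open set of simple plants of these dimensions with the following property. For each of these plants, $X$ is a retract of a bounded union $\Omega$ of components of $\mathcal E$, and $\Omega$ is at positive distance from $\mathcal E\setminus\Omega$.*

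*Proof.* After barycentric subdivision, the faces of $X$ are the independent sets of a graph. Put

$$Z=\{t:\ \|t\|^2=1,\quad t_at_b=0\text{ for every edge }ab\}.$$

The maps $t\mapsto(t_a^2)_a$ and $x\mapsto(\sqrt{x_a})_a$ show that $X$ is a retract of $Z$.

The compact algebraic set $Z$ is triangulable, so it is a retract of some neighbourhood in $\mathbb R^d$. By (18) and compactness of $\pi(\mathcal U)$, this neighbourhood contains $\pi(\Omega)$ once $L$ is large enough, depending on the neighbourhood. Hence $Z$, and therefore $X$, is a retract of $\Omega$.

To obtain an open set of plants, fix $L$ and $\tau$. The eigenvalues $\alpha_m,\bar\alpha_m$ are simple and separated from the spectrum of $A_0$. A change of coordinates close to the identity therefore puts every nearby plant in the form of Algorithm 1, with slightly perturbed $A_0$, $\alpha_m$ and $\beta_m$.

Consider the nonempty open set of sufficiently close plants with all $|\alpha_m|>1$. The estimates in Lemma 3 tolerate this perturbation, and its proof needs only $|\alpha_m|\ge1$. The profiles in the compact set $\iota(Z)$, with the same $\Phi$ and $g_m$, remain in $\mathcal E$ by the strict criterion of Lemma 1. The argument above therefore applies to all these plants. ∎

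For connected $X$, one component of $\Omega$ suffices. In particular, every finitely presented group is a retract of the fundamental group of a bounded component of some Nash set.

**Theorem 3.** *The following problem is PSPACE-hard. Given a rational simple plant and two rational profiles in its Nash set, decide whether an imitation path joins them. The number of players is part of the input.*

*Proof.* We reduce from independent set reconfiguration, which is PSPACE-complete [17]. Its input is a graph on $\nu$ vertices, an integer $\kappa$, and two independent sets $I_0,I_1$ of size at least $\kappa$. It asks whether single additions and deletions transform $I_0$ into $I_1$ through independent sets of size at least $\kappa$. After deleting vertices, we may assume $|I_0|=|I_1|=\kappa$.

Define $Z\subset\mathbb R^{2\nu}$ by

$$t_a^2+s_a^2=1,\qquad \sum_at_a^2=\kappa,\qquad t_at_b=0\quad\text{for every edge }ab,$$

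together with the implied equation $\|(t,s)\|^2=\nu$. Let $w_0,w_1\in Z$ be the zero-one points representing $I_0,I_1$.

Here $\Gamma$ is polynomial in $\nu$, so $L$ and $1/\tau$ can be chosen polynomial in $\nu$. Algorithm 1 and Lemma 4 use only rational arithmetic. They produce the plant and the profiles $\iota(w_0),\iota(w_1)$ in polynomial time.

Suppose a reconfiguration sequence exists. To each set $I$ in it, associate the nonempty convex set

$$\Big\{x\in[0,1]^\nu:\ \sum_ax_a=\kappa,\ \operatorname{supp}x\subset I\Big\}.$$

Consecutive convex sets are nested, so their union is path-connected. Taking $t_a=\sqrt{x_a}$ and $s_a=\sqrt{1-x_a}$ gives a path from $w_0$ to $w_1$ in $Z$. Lemmas 4 and 1 give an imitation path.

Conversely, an imitation path starting at $\iota(w_0)$ stays in $\Omega$. By (18), it gives a path from $w_0$ to $w_1$ along which all residuals are at most $\epsilon=1/(10\nu)$, provided $L$ is large.

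At each point of this path, the set $I=\{a:t_a^2>\epsilon\}$ is independent. Its subset $I'=\{a:t_a^2>2\epsilon\}$ has at least $\kappa$ elements, because

$$\kappa-\epsilon\le|I'|(1+\epsilon)+2\nu\epsilon.$$

The set $I'$ at any point is contained in the set $I$ at all nearby points. Hence the reconfiguration class of $I$ is locally constant along the path. It follows that $I_0$ can be transformed into $I_1$. ∎

**Remark 1.** Lemma 3 uses only the non-strict form of (4). Allowing $Q_i\ge0$ therefore opens no path from $\Omega$ to a profile outside $\mathcal V$. Because of the positive gap, a discrete sequence of equilibria with sufficiently small steps cannot leave $\Omega$ either. These results place no restriction on algorithms whose intermediate profiles are not equilibria.

## 4. Problem 2: Imitation with memory

Let $K^0,K^1$ be equilibria of two games on the same plant with the same weights $R_{ii}$. For scalar inputs this can always be arranged by scaling the costs. Absorb the cross weights into the state weights, and denote the resulting data by $F^0,P_i^0,Q_i^0$ and $F^1,P_i^1,Q_i^1$.

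The following construction interpolates closed-loop responses, an idea that comes from the Youla parametrization [18]. For $s\in[0,1]$, introduce a shared memory $\eta\in\mathbb R^n$ with

$$\eta(k+1)=(F^1-F^0)x(k)+\big((1-s)F^1+sF^0\big)\eta(k),$$

and put $y_0=x-s\eta$ and $y_1=x+(1-s)\eta$.

**Theorem 4.** *For every $s\in[0,1]$, the laws*

$$u_i=-(1-s)K_i^0y_0-sK_i^1y_1$$

*form a stabilizing NE of the game with state $(x,\eta)$ and stage costs*

$$(1-s)y_0^\top Q_i^0y_0+s\,y_1^\top Q_i^1y_1+s(1-s)\big\|R_{ii}^{1/2}(K_i^0y_0-K_i^1y_1)\big\|^2+u_i^\top R_{ii}u_i.$$

*The state weights are positive definite for $0<s<1$. At $s=0$ and $s=1$, the memory drops out of both the laws and the costs, leaving the two given equilibria.*

*Proof.* We have $x=(1-s)y_0+sy_1$ and $\eta(k+1)=F^1y_1(k)-F^0y_0(k)$. In the coordinates $(y_0,y_1)$, the closed-loop matrix is therefore $\operatorname{diag}(F^0,F^1)$, which is stable. Player $i$ has input matrix $[B_i^\top\ \ B_i^\top]^\top$.

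Take $P_i=\operatorname{diag}((1-s)P_i^0,\,sP_i^1)$. The first equation in (1) follows from those of the two given games. The second follows from the identity

$$(1-s)\|a\|^2+s\|b\|^2=\|(1-s)a+sb\|^2+s(1-s)\|a-b\|^2,$$

applied to $a=R_{ii}^{1/2}K_i^0y_0$ and $b=R_{ii}^{1/2}K_i^1y_1$. Completing the square shows that (1) remains sufficient at the endpoints, where the state weights are only semidefinite. The remaining statements follow by substitution. ∎

**Remark 2.** The memory dynamics change with $s$. The laws require only the two gains and the two closed-loop matrices, which can be identified from sufficiently rich equilibrium trajectories.

## 5. Example

Take two single-input players and $A=B=I_2$. Suppose $F$ has eigenvalues $f_\pm\in(-1,1)\setminus\{0\}$ with eigenvectors $(1,\pm1)^\top$. Then

$$S_{ii}(\zeta)=\frac{\zeta-1}{2}\left(\frac1{\zeta-f_+}+\frac1{\zeta-f_-}\right).$$

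Its largest modulus on the unit circle is attained at $\zeta=-1$. Lemma 1 therefore reduces to

$$\left(\frac1{1+f_+}+\frac1{1+f_-}\right)^2<\frac12\left(\frac1{f_+}+\frac1{f_-}\right).$$

Consider the learners' and experts' profiles

$$K^0=\begin{pmatrix}0.5&0\\0&0.5\end{pmatrix},\qquad K^1=\begin{pmatrix}1.1&-0.15\\-0.15&1.1\end{pmatrix}.$$

The first has $f_\pm=1/2$, and the inequality reads $16/9<2$. The second has $f_+=1/20$ and $f_-=-1/4$, and it reads $256/49<8$. Both are therefore equilibria.

Every profile on the segment between them is stabilizing. However, their closed-loop determinants have opposite signs, so no imitation path joins them. Theorem 4 connects them using two memory states.

## 6. Conclusions

The costs that explain one equilibrium form a convex set. Nevertheless, the set of explainable profiles can have any finite simplicial complex as a retract of an isolated part, and moving between its points is a PSPACE-hard decision problem. Learners who must remain at equilibrium can thus be trapped even when every cost matrix is adjustable. For equilibria with the same own-input weights, an adjustable memory with $n$ states removes the obstruction.

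Our construction uses a growing number of players, and it gives a retract rather than a homotopy equivalence. Whether universality holds for two players, whether it holds in continuous time, and how much memory is necessary are not settled here.
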